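# Tight Lower Bounds on the Log Marginal Likelihood of Gaussian Process Regression Cost as Much as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient lower bound of Artemev, Burt and van der Wilk uses an auxiliary vector to remove all slack from the quadratic term of the Gaussian process log marginal likelihood, at a cost of $O(n^2)$ per evaluation. We prove that the same cannot be done for the log-determinant term for less than the cost of matrix multiplication. We allow any bound that is computed from the kernel matrix by real arithmetic, exponentials, logarithms and comparisons. It may have any number of auxiliary parameters, and optimising them is free. If such a bound can be made arbitrarily tight, one evaluation costs $\Omega(n^\omega)$, where $\omega$ is the exponent of matrix multiplication and of Cholesky factorisation. Cheaper bounds can be almost trivial: as the noise tends to zero, there are kernel matrices on which they remove a vanishing fraction of the slack of the bound with no inducing points. We also show that, for kernel matrices of given numerical rank, the sparse variational bound has essentially the smallest possible cost. An exponentially small probability of failure removes the small-noise obstruction.

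## 1 Introduction

Hyperparameters of large Gaussian process (GP) models are often chosen by maximising a lower bound on the log marginal likelihood (LML). A deterministic bound suits quasi-Newton optimisers, and an optimiser cannot exploit it by finding settings at which it overestimates. Its weakness is slack. The slack depends on the hyperparameters and is typically largest when the noise variance is small (Bauer et al., 2016).

Artemev et al. (2021) removed one of the two sources of slack in the evidence lower bound (ELBO) of Titsias (2009). Their conjugate gradient lower bound (CGLB) has an auxiliary vector, and optimising this vector makes the quadratic term exact. The optimisation may take many iterations, but the result is checked with one matrix-vector product. Only the slack in the log-determinant remains. Later work has reduced it (Titsias, 2025; Bui et al., 2025; Bui and Titsias, 2025), and other deterministic bounds use traces of matrix powers (Bai and Golub, 1997; Sao, 2026). It is natural to ask whether better auxiliary parameters could do for the log-determinant what the auxiliary vector does for the quadratic term.

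We show that no choice of parameters achieves this more cheaply than matrix multiplication. A bound that can be made arbitrarily tight costs $\Omega(n^\omega)$ per evaluation, even on well-conditioned matrices (Theorem 1). The same is true of any bound that removes a fixed fraction of the slack at small noise (Theorem 2). For kernel matrices of numerical rank $r$, the product of an $r\times n$ and an $n\times r$ matrix that dominates the cost of the ELBO cannot be avoided (Theorem 3).

The closest earlier results concern computation without auxiliary parameters. Baur and Strassen (1983) showed that a circuit for the determinant yields one for matrix multiplication, and Bürgisser et al. (1991) proved border rank lower bounds for computation trees solving several problems in linear algebra. Musco et al. (2018) reduced triangle detection to accurate approximation of the log-determinant. None of these results excludes a bound that is cheap to evaluate and expensive to optimise. Indeed, determinants have certificates that a *randomised* verifier can check in nearly quadratic time (Kaltofen et al., 2011). In the kernel literature, Burt et al. (2020) lower bound the number of inducing points needed by the ELBO, and Fernandez et al. (2019) lower bound the number of kernel evaluations. The first result concerns one variational family, and the second cannot exceed $n^2$.

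Our starting point is Wigner's $2n+1$ rule from perturbation theory (Wigner, 1935): knowing an optimiser to first order determines the optimal value to third order. We use it to show that free optimisation cannot increase the tensor rank of a third derivative. The third derivative of the log-determinant contains matrix multiplication.

## 2 Background

In this section we recall the LML and CGLB, followed by the facts we need about tensor rank and definable functions.

### 2.1 Gaussian Process Regression

Let $K_{ff}$ be the kernel matrix of $n$ training inputs, $\sigma^2$ the noise variance, $y\in\mathbb R^n$ the outputs and $K=K_{ff}+\sigma^2I$. The LML is

$$\log p(y)=-\tfrac n2\log 2\pi-\tfrac12\,y^\top K^{-1}y-\tfrac12\log|K|. \tag{1}$$

### 2.2 The Conjugate Gradient Lower Bound

Let $Q$ be $\sigma^2I$ plus the Nyström approximation to $K_{ff}$ with $m$ inducing points. CGLB substitutes two inequalities into (1) (Artemev et al., 2021). For every $v\in\mathbb R^n$,

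$$y^\top K^{-1}y\le 2y^\top v-v^\top Kv+(y-Kv)^\top Q^{-1}(y-Kv), \tag{2}$$

$$\log|K|\le\log|Q|+n\log\Big(1+\frac{\operatorname{tr}(K-Q)}{n\sigma^2}\Big). \tag{3}$$

An evaluation costs $O(n^2+nm^2)$. Inequality (2) is an equality at $v=K^{-1}y$, even when $m=0$.

### 2.3 Tensor Rank and Matrix Multiplication

A trilinear form has *rank* at most $R$ if it is a sum of $R$ products of three complex linear forms. It has *border rank* at most $R$ if it is a limit of such sums. Neither quantity increases when linear maps are applied to the three arguments. We regard the third derivative $D^3f(x)$ of a function as a trilinear form.

Write $\langle a,b,c\rangle$ for the form $\operatorname{tr}(X_1X_2X_3)$ on matrices of sizes $a\times b$, $b\times c$ and $c\times a$. Let $M(a,b,c)$ be its border rank, and put $M(n)=M(n,n,n)$.

**Proposition 1** (Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20). *The forms of border rank at most $R$ are a Zariski closed set. For positive integers $i,j,k$ we have $M(ia,jb,kc)\le ijk\,M(a,b,c)$. For every $\epsilon>0$ we have $n^\omega\le M(n)=O(n^{\omega+\epsilon})$.*

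Recursive Cholesky factorisation evaluates (1) exactly in $O(n^{\omega+\epsilon})$ operations. It is known that $2\le\omega<2.372$, and a recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).

### 2.4 Definable Functions

A subset of $\mathbb R^d$ is *definable* if it can be described by a finite formula using real constants, $+$, $\times$, $\exp$, $<$, logical connectives and quantifiers over real variables. A function is definable if its graph is. A family is definable if it is definable jointly in its argument and its real parameters. Suprema, limits and derivatives of definable functions are definable.

**Proposition 2** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 4, 6 and 7).

1. *A definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *A definable set has a boundary of measure zero. A definable function on an open set is $C^3$ in a neighbourhood of almost every point.*
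3. *A definable function of one variable is piecewise continuous and monotone. The number of pieces is uniformly bounded over a definable family.*
4. *A point can be chosen definably from each member of a definable family of non-empty sets.*

## 3 The Cost of Lower Bounds on the Log Marginal Likelihood

We first state our results. We then show how to eliminate auxiliary parameters, and apply this to tight bounds and to bounds at small noise.

### 3.1 Lower Bounds with Auxiliary Parameters

A *program* is a finite computation tree with a real input $x$ and finitely many real auxiliary parameters $w$. Affine combinations of available numbers are free. Each multiplication, division, square root, exponential, logarithm or sign test costs one unit. Each leaf either returns a number or rejects, and an undefined operation rejects. The *cost* $T$ is the largest cost of a path. The *value* $L^*(x)$ is the supremum of the numbers returned as $w$ varies, and is $-\infty$ if every $w$ is rejected.

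A *lower bound* is a program with input $(K_{ff},\sigma^2,y)$ whose value is at most $\log p(y)$ for all positive definite $K_{ff}$, all $\sigma^2>0$ and all $y$.

Nothing is charged for finding $w$, so any number of conjugate gradient steps or random restarts is allowed. Sign tests permit constraints on $w$, and discrete choices such as pivots, blocks or neighbours. The bounds mentioned in the introduction are all of this form when the inducing points are training inputs. Other inducing inputs do not help a bound that must work for every kernel, since the process outside the training set may be independent of the process on it.

**Theorem 1.** *Let $n\ge180$, and fix $\sigma^2>0$ and $y$. Let $\mathcal O$ be a non-empty relatively open subset of the positive definite matrices with a given diagonal. If the value of a program of cost $T$ equals $\log p(y)$ for all $K_{ff}\in\mathcal O$, then*

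$$18\,T\ge M(\lfloor n/9\rfloor)\ge\lfloor n/9\rfloor^\omega .$$

For example, $\mathcal O$ may consist of squared exponential kernel matrices arbitrarily close to the identity. This is because every small perturbation of the edge lengths of a regular simplex is realised by a simplex.

A useful bound need not be arbitrarily tight. To measure how loose it must be, we consider kernel matrices with $r$ eigenvalues of order one and the remainder at the noise level:

$$K_{ff}=K_0+\sigma^2I,\qquad K_0=K_0(u)=\begin{bmatrix}A&B^\top\\ B&BA^{-1}B^\top\end{bmatrix},\qquad u=(A,B). \tag{4}$$

Here $A$ is an $r\times r$ positive definite matrix and $B$ is $(n-r)\times r$. The phrase "almost every $K_0$ of rank $r$" refers to Lebesgue measure on $u$. We define the *slope* of a bound by

$$s(K_0)=\limsup_{\sigma\to0}\ \frac{\sup_y L^*(K_0+\sigma^2I,\sigma^2,y)}{\log(1/\sigma)} .$$

For outputs drawn from the model, the LML is $(n-r)\log(1/\sigma)+O(1)$ in probability. The slack of the bound is then at least $(n-r-s(K_0)-o(1))\log(1/\sigma)$. CGLB with no inducing points has slope zero.

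**Theorem 2.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\delta n\le r<n$, then every lower bound of cost $T\le c\,M(n)$ satisfies*

$$s(K_0)\le\delta n\quad\text{for almost every }K_0\text{ of rank }r .$$

Take $r=\lceil\delta n\rceil$ with $\delta$ small. The slack is then at least about $(1-2\delta)\,n\log(1/\sigma)$, while CGLB with no inducing points already achieves about $(1-\delta)\,n\log(1/\sigma)$. In particular, a bound of cost $o(M(n))$ cannot keep its slack below any function of $n$ uniformly over its inputs.

**Theorem 3.** *Let $2\le r<n$ and $1\le N\le n$. Every lower bound whose cost satisfies $18T+9<M(N,\lfloor r/2\rfloor,\lfloor r/2\rfloor)$ has*

$$s(K_0)\le (n+N)/2\quad\text{for almost every }K_0\text{ of rank }r .$$

**Remark.** Let $r\le n/4$ and $N=\lfloor n/4\rfloor$. By Theorem 3 and Proposition 1, a bound whose slack stays bounded on (4) costs $\Omega(M(n,r,r))$. The ELBO with the first $r$ inputs as inducing points has bounded slack, because $\operatorname{tr}(K-Q)=O(\sigma^2)$. Its cost is that of one $r\times n\times r$ product, a constant number of $r\times r$ factorisations and $O(nr)$ further operations. Rank and border rank give the same exponents for matrix multiplication (Bini, 1980). So when $r$ is a fixed power of $n$, the cost of the ELBO is optimal up to a factor $n^{o(1)}$.

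### 3.2 Eliminating the Auxiliary Parameters

We begin by replacing each path of a program by a smooth penalty.

**Lemma 1.** *Fix a leaf that returns a number in a program of cost $T$. After enlarging $w$, there are an affine function $L(x,w)$ and a smooth definable function $P(x,w)\ge0$ such that:*

1. *The numbers returned at this leaf on input $x$ are exactly the values $L(x,w)$ with $P(x,w)=0$.*
2. *$D^3P$ has rank at most $18T$ at every point.*

*Proof.* Add to $w$ a variable $z$ for the result of each charged operation on the path, and a slack variable $s$ where needed. All operands $a,b$ are then affine in $(x,w)$, and so is the output. Encode the steps as follows.

| Step | Equations |
|---|---|
| $z=ab$ | $ab=z$ |
| $z=a/b$ | $bs=1,\ as=z$ |
| $z=\sqrt a$ | $z^2=a,\ s^2=z$ |
| $z=\exp a$ | $e^a=z$ |
| $z=\log a$ | $e^z=a$ |
| $\pm a>0$ | $e^s=\pm a$ |
| $a=0$ | $a=0$ |

Let $P$ be the sum of the squared residuals. There are at most $2T$ summands, each a smooth function of at most three affine forms. The third derivative of a summand is therefore the pullback of a $3\times3\times3$ tensor, which has rank at most $9$. ∎

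Removing the penalty requires a limit, so we need to control derivatives in terms of values. The following estimate is of a standard kind in o-minimal geometry.

**Lemma 2.** *Let $(f_\theta)$ be a definable family of functions from a compact box $\mathcal B\subset\mathbb R^d$ to $[-1,1]$, and let $\epsilon>0$. There is a constant $C$ such that the following holds for every $\theta$. Outside a set of measure at most $\epsilon$, the function $f_\theta$ is locally $C^3$ and its derivatives of order at most three are bounded by $C$.*

*Proof.* On every line parallel to an axis, $f_\theta$ has a uniformly bounded number of monotone pieces. By Fubini's theorem, $\int_{\mathcal B}|\partial_jf_\theta|$ is bounded uniformly in $\theta$. By Markov's inequality, $|\partial_jf_\theta|<C_1$ outside a set whose measure is as small as we wish, for a constant $C_1$ independent of $\theta$.

Clip $\partial_jf_\theta/C_1$ to $[-1,1]$, and set it to zero where it is undefined. This is again a definable family. It agrees with $\partial_jf_\theta/C_1$ near every point at which $f_\theta$ is locally $C^3$ and $|\partial_jf_\theta|<C_1$. Applying the argument twice more proves the lemma. ∎

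**Lemma 3.** *Suppose the value $L^*$ of a program of cost $T$ is finite on an open subset of an affine space of inputs. Then $D^3L^*$ has border rank at most $18T$ at almost every point of that subset.*

*Proof.* Call a definable function on a box *simple* if its third derivative has border rank at most $18T$ almost everywhere.

We first show that a finite pointwise limit $f$ of a definable family $(f_\theta)$ of simple functions is simple. Fix $\epsilon>0$. Apply Lemma 2 to the functions $(f_\theta-f)/\zeta$, clipped to $[-1,1]$, with parameters $\theta$ and $\zeta>0$. For each $\zeta$ there is a $\theta$ such that $|f_\theta-f|<\zeta$ outside a set of measure $\epsilon$. Hence, outside a set of measure $2\epsilon$, the form $D^3f$ is within $C\zeta$ of a form of border rank at most $18T$. The constant $C$ does not depend on $\zeta$. Letting $\zeta\to0$ and then $\epsilon\to0$ shows that $f$ is simple.

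By Proposition 2, almost every input has a neighbourhood on which $L^*$ is the supremum over a single leaf. We work on a box in such a neighbourhood and take $L,P$ from Lemma 1. For $\Lambda,\gamma>0$ put

$$\Phi(x,w)=-L(x,w)+\Lambda P(x,w)+\gamma\|w\|^2,\qquad g_{\Lambda,\gamma}(x)=\min_w\Phi(x,w).$$

The minimum exists because $L$ is affine and $P\ge0$. Choose a definable minimiser $w(x)$. It is $C^3$ near almost every $x_0$. Let $w_{\rm lin}$ be its first-order Taylor polynomial at such a point. Since $\nabla_w\Phi(x,w(x))=0$,

$$\Phi(x,w_{\rm lin}(x))=g_{\Lambda,\gamma}(x)+O(\|w_{\rm lin}(x)-w(x)\|^2)=g_{\Lambda,\gamma}(x)+O(\|x-x_0\|^4).$$

The map $x\mapsto(x,w_{\rm lin}(x))$ is affine. Thus $D^3g_{\Lambda,\gamma}(x_0)$ is a pullback of $D^3\Phi=\Lambda D^3P$, and $g_{\Lambda,\gamma}$ is simple.

Fix $x$ and $\gamma$, and let $\Lambda\to\infty$. The minimisers stay bounded and their limit points satisfy $P=0$. So $g_{\Lambda,\gamma}(x)$ converges to $\min\{-L+\gamma\|w\|^2:P=0\}$. As $\gamma\to0$, this converges to $-L^*(x)$. Applying the first step twice shows that $L^*$ is simple. ∎

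### 3.3 Bounds that Can Be Made Tight

We will find matrix multiplication inside third derivatives, but only after restricting to subspaces. The next lemma shows that little is lost by doing so. Borel fixed points were used to study border rank by Landsberg and Michałek (2017).

**Proposition 3** (Borel, 1991, Theorem 10.4). *A connected solvable linear algebraic group acting on a non-empty complex projective variety has a fixed point.*

**Lemma 4.** *Let $1\le h\le p$. The restriction of $\langle3h,3p,3p\rangle$ to any three subspaces of codimension at most $hp$ has border rank at least $M(h,p,p)$.*

*Proof.* Let $R$ be the border rank of the restriction. Consider all triples of complex subspaces of the given dimensions on which the form has border rank at most $R$. By Proposition 1, they form a non-empty Zariski closed subset of a product of Grassmannians. This subset is preserved by

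$$(X_1,X_2,X_3)\mapsto(g_1X_1g_2^{-1},\ g_2X_2g_3^{-1},\ g_3X_3g_1^{-1})$$

for invertible upper triangular $g_1,g_2,g_3$. By Proposition 3 it contains a fixed triple. Let $U$ be a member of this triple.

Invariance under diagonal matrices implies that $U$ is spanned by matrix units $E_{ij}$. Invariance under triangular matrices implies that if $E_{ij}\notin U$, then $E_{i'j'}\notin U$ for all $i'\ge i$ and $j'\le j$. If $i$ and $j$ both lie in the middle third of their ranges, this would exclude more than $hp$ units. So each of the three subspaces contains its whole middle block. On these blocks the form is $\langle h,p,p\rangle$. ∎

*Proof of Theorem 1.* By Lemma 3, there is a point of $\mathcal O$ at which the third derivative of (1), taken in symmetric directions $\Delta$ with zero diagonal, has border rank at most $18T$. Restrict further to directions satisfying $\Delta K^{-1}y=0$. In total these are at most $2n$ linear conditions. Along such directions $(K+\Delta)^{-1}y=K^{-1}y$, so the quadratic term is constant.

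Writing $\widehat\Delta=K^{-1/2}\Delta K^{-1/2}$, we have

$$D^3\log|K|\,[\Delta_1,\Delta_2,\Delta_3]=2\operatorname{tr}(\widehat\Delta_1\widehat\Delta_2\widehat\Delta_3).$$

Let $h=\lfloor n/9\rfloor$ and take three disjoint groups of $3h$ indices. Let $\widehat\Delta_1,\widehat\Delta_2,\widehat\Delta_3$ have $X_1,X_2,X_3$ in blocks $(1,2)$, $(2,3)$, $(3,1)$ respectively, the transposes in the mirrored blocks, and zeros elsewhere. The trace is then $\operatorname{tr}(X_1X_2X_3)$. The linear conditions confine each $X_i$ to a subspace of codimension at most $2n$, and $2n\le h^2$ for $n\ge180$. Lemma 4 gives $18T\ge M(h)$. ∎

### 3.4 Bounds at Small Noise

Lemma 3 does not apply directly to a loose bound, whose derivatives need not resemble those of the LML. Instead, we push the kernel matrix away from singularity with a barrier, while requiring that the program still certifies a small determinant. At equilibrium the gradient of the penalty balances the gradient of the barrier, which is known and has many large eigenvalues. These eigenvalues may lie on different scales, and the exponents $\ell_i$ below record the scales.

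**Lemma 5.** *Let $2\le r<n$, $\rho=\lfloor r/2\rfloor$ and $b\in(0,1)$. Suppose a lower bound of cost $T$ has $s(K_0)>\kappa$ on a set of rank $r$ matrices of positive measure. Then there are numbers $1\ge\ell_1\ge\dots\ge\ell_n\ge0$ with $\sum_i\ell_i\ge\kappa$ and the following property. If $k\ge0$, $1\le N\le n-k$ and*

$$\ell_{k+N}>\max(b,\ \ell_{k+1}-b), \tag{5}$$

*then the restriction of $\langle N,\rho,\rho\rangle$ to some three subspaces of codimension at most $nk$ has border rank at most $R=18T+9$.*

*Proof.* Put $\sigma^2=e^{-t}$, $\eta=e^{-bt}$ and $E=n(t+4)$. Throughout, $t$ is sufficiently large. We write $f\lesssim g$ if $|f|\le Ct^Cg$ for a constant $C$ independent of $t$. Matrix inner products are Frobenius inner products.

**Step 1: a penalty that certifies a small determinant.** If $s(K_0(u))>\kappa$, then some leaf returns a number above $\kappa t/2$ for arbitrarily large $t$, with suitable $y$ and $w$. By Proposition 2 it does so for all large $t$. There are countably many pairs of a leaf and an integer threshold for $t$. One pair therefore works on a definable set of $u$ of positive measure, which contains a compact box $\mathcal B$ with non-empty interior.

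Apply Lemma 1 to this leaf. Absorb $y$ into $w$, and add the equation $e^s=L-\kappa t/2$ with a new slack variable $s$. This gives a definable family of smooth functions $P_t(G,w)\ge0$, where $G$ stands for the kernel matrix. The rank of $D^3P_t$ is at most $R$, and:

- For each $u\in\mathcal B$ there is a $w$ with $P_t(K_0(u)+\sigma^2I,w)=0$.
- If $G$ is positive definite and $P_t(G,w)=0$, then $\log|G|<-\kappa t$.

The second statement holds because $\kappa t/2<L\le\log p(y)<-\tfrac12\log|G|$.

**Step 2: the equilibrium.** Let $\phi(\lambda)=\sigma^2/\lambda+\log(1+1/\lambda)$. For $\Lambda,\gamma>0$ put $H(G,w)=\Lambda P_t(G,w)+\gamma\|w\|^2$. For $u\in\mathcal B$, minimise

$$H(G,w)+\operatorname{tr}\phi(G)+\eta^{-2}\|G-K_0(u)\|_F^2 \tag{6}$$

over positive definite $G$ and all $w$. All terms are non-negative and the sublevel sets are compact. Choose a minimiser $z(u)=(G(u),w(u))$, with eigenvalues $\lambda_1(u)\le\dots\le\lambda_n(u)$ of $G(u)$ and orthonormal eigenvectors $q_i(u)$. We make these choices definably in $(u,t,\gamma,\Lambda)$. Stationarity gives

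$$\nabla_wH(z)=0,\qquad \nabla_GH(z)=W-2\eta^{-2}(G-K_0),\qquad W=\sum_i a_iq_iq_i^\top, \tag{7}$$

where

$$a_i=-\phi'(\lambda_i)=\frac{\sigma^2}{\lambda_i^2}+\frac1{\lambda_i(1+\lambda_i)},\qquad a_1\ge\dots\ge a_n>0 .$$

Let $\mathcal G$ be the set of $u$ for which the minimum of (6) is at most $E$. At $G=K_0(u)+\sigma^2I$, the last two terms of (6) sum to at most $n(t+3)$. By Step 1 we can therefore choose $\gamma$, depending on $t$, so small that $\mathcal G$ has at least half the measure of $\mathcal B$. On $\mathcal G$ we have

$$H(z)\le E,\qquad \|G-K_0\|_F\le\eta\sqrt E\le1,\qquad \frac{\sigma^2}{E}\le\lambda_i\le C,\qquad \frac1{1+C}\le a_i\lambda_i\le E+1, \tag{8}$$

with $C$ depending only on $\mathcal B$.

The set of $(G,w)$ with $(\sigma^2/E)I\preceq G\preceq CI$, $\gamma\|w\|^2\le E$ and $\log|G|\ge-\kappa t$ is compact, and $P_t>0$ on it. Choose $\Lambda$ so that $\Lambda P_t>E$ on this set. Then

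$$\log|G(u)|<-\kappa t\qquad\text{for all }u\in\mathcal G. \tag{9}$$

**Step 3: a base point.** By (8), the entries of

$$\frac{H(z)}E,\qquad \frac{G-K_0}{\eta\sqrt E},\qquad q_i,\qquad \frac{\log\lambda_i}{2t},\qquad \frac{\log a_i}{2t}$$

lie in $[-1,1]$ on $\mathcal G$. Extend them by zero and apply Lemma 2 with parameters $(t,\gamma,\Lambda)$. For each $t$ we obtain an interior point $u_t$ of $\mathcal G$ near which these functions and $z$ are $C^3$. At $u_t$, every partial derivative $\partial$ of order between zero and three satisfies

$$\partial (H\circ z)\lesssim1,\qquad \partial(G-K_0)\lesssim\eta,\qquad \partial q_i\lesssim1,\qquad \partial\lambda_i\lesssim\lambda_i,\qquad \partial a_i\lesssim a_i. \tag{10}$$

Since $K_0$ is smooth on the compact box, we also have $\partial G\lesssim1$.

Pass to a sequence $t\to\infty$ along which each $-t^{-1}\log\lambda_i(u_t)$ has a limit $\ell_i$. By (8) and (9), these limits lie in $[0,1]$ and sum to at least $\kappa$. Moreover,

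$$a_i(u_t)=e^{(\ell_i+o(1))t}. \tag{11}$$

Fix $k$ and $N$ satisfying (5).

**Step 4: a form of low rank.** Write $u=u_t+v$, and use the subscript "lin" for first-order Taylor polynomials in $v$. From now on, all third derivatives are taken in $v$ at $v=0$. Since $z_{\rm lin}-z=O(\|v\|^2)$, Taylor's theorem and (7) give

$$H(z_{\rm lin})=H(z)+\langle W,G_{\rm lin}-G\rangle-2\eta^{-2}\langle G-K_0,G_{\rm lin}-G\rangle+O(\|v\|^4).$$

The constant in the remainder may depend on $t$, since the remainder does not affect third derivatives. The third derivative of the left side has rank at most $R$. Define

$$F=\langle W,G_{\rm lin}-G\rangle=\sum_{i=1}^nF_i,\qquad F_i=a_i\,(q_i^\top G_{\rm lin}q_i-\lambda_i).$$

By (10), the distance from $D^3F$ to a form of rank at most $R$ is $\lesssim\eta^{-1}$.

**Step 5: removing the $k$ largest scales.** Let $V$ be the space of $v$ such that $Dq_i(u_t)v=0$ for all $i\le k$. Its codimension is at most $nk$.

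Take $v\in V$ and $i\le k$. Differentiating $Gq_i=\lambda_iq_i$ shows that $(G_{\rm lin}-\lambda_{i,\rm lin}I)\,q_i(u_t)=0$. Also, $e=q_i(u)-q_i(u_t)$ is $O(\|v\|^2)$. Since $q_i(u)$ is a unit vector,

$$q_i(u)^\top G_{\rm lin}\,q_i(u)-\lambda_{i,\rm lin}=e^\top(G_{\rm lin}-\lambda_{i,\rm lin}I)\,e=O(\|v\|^4).$$

On $V$ we therefore have $F_i=a_i(\lambda_{i,\rm lin}-\lambda_i)+O(\|v\|^4)$. By (8) and (10), the restriction of $D^3F_i$ to $V$ is $\lesssim a_i\lambda_i\lesssim1$.

For the remaining terms, put $W'=\sum_{i>k}a_iq_iq_i^\top$. By (10), its derivatives are $\lesssim a_{k+1}$. Replacing $G$ by $K_0$ in $\langle W',G_{\rm lin}-G\rangle$ thus changes the third derivative by $\lesssim\eta\,a_{k+1}$. Define

$$F'=\langle W',K_{0,\rm lin}-K_0\rangle .$$

We have shown that, on $V$, the distance from $D^3F'$ to a form of rank at most $R$ is

$$\lesssim\eta^{-1}+\eta\,a_{k+1}. \tag{12}$$

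**Step 6: finding the matrix product.** Let $u_t=(A_t,B_t)$. Introduce linear coordinates $(Z,Y)$ for $v$ by

$$A=A_t^{1/2}(I+Z)A_t^{1/2},\qquad B=B_tA_t^{-1}A+YA_t^{1/2}.$$

This change of coordinates and its inverse are bounded uniformly in $t$. Expanding shows that $BA^{-1}B^\top$ is an affine function of $v$ plus $Y(I+Z)^{-1}Y^\top$. If $\Omega(u)$ denotes the lower right $(n-r)\times(n-r)$ block of $W'(u)$, it follows that

$$F'=-\langle\Omega(u),\,Y(I+Z)^{-1}Y^\top\rangle .$$

With $\Omega_t=\Omega(u_t)$, the cubic Taylor term of $F'$ is

$$\langle\Omega_t,YZY^\top\rangle-\langle D\Omega(u_t)v,\,YY^\top\rangle. \tag{13}$$

We claim that $\Omega_t$ has $N$ eigenvalues of size at least $c'a_{k+N}$, for a constant $c'>0$. Let $q$ be a unit vector in the span of $q_{k+1},\dots,q_{k+N}$ at $u_t$. Split it as $(q',q'')$ with $q'\in\mathbb R^r$. Since $\ell_{k+N}>0$,

$$\|A_tq'+B_t^\top q''\|\le\|K_0(u_t)q\|\le\lambda_{k+N}+\eta\sqrt E\to0 .$$

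As $A_t^{-1}$ and $B_t$ are bounded, $\|q''\|$ is bounded away from zero. Thus the matrix $S$ formed by the last $n-r$ rows of $[q_{k+1},\dots,q_{k+N}]$ has $N$ singular values bounded away from zero. The claim follows from $\Omega_t\succeq a_{k+N}SS^\top$.

Using the leading eigenvectors of $\Omega_t$, choose $(n-r)\times N$ matrices $S_1,S_3$ such that

$$2S_3^\top\Omega_tS_1=I,\qquad \|S_1\|\lesssim1/a_{k+N},\qquad \|S_3\|=1 .$$

Split the $r$ columns of $Y$ into two groups of $\rho$, ignoring one column if $r$ is odd, and split $Z$ in the same way. Given $X_1,X_2,X_3$ of sizes $N\times\rho$, $\rho\times\rho$ and $\rho\times N$, define three directions in the coordinates $(Z,Y)$:

$$v_1=\big(0,\ [\,S_1X_1\ \ 0\,]\big),\qquad v_2=\left(\begin{bmatrix}0&X_2\\X_2^\top&0\end{bmatrix},\ 0\right),\qquad v_3=\big(0,\ [\,0\ \ S_3X_3^\top]\big).$$

The number $D^3F'[v_1,v_2,v_3]$ is the coefficient of $s_1s_2s_3$ in (13) at $v=s_1v_1+s_2v_2+s_3v_3$. The second term of (13) contributes nothing, because $YY^\top$ contains only the monomials $s_1^2$ and $s_3^2$. The first term gives

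$$D^3F'[v_1,v_2,v_3]=2\operatorname{tr}(S_3^\top\Omega_tS_1X_1X_2X_3)=\operatorname{tr}(X_1X_2X_3).$$

The conditions $v_i\in V$ confine each $X_i$ to a subspace of codimension at most $nk$. By (12), the distance on these subspaces from $\langle N,\rho,\rho\rangle$ to a form of rank at most $R$ is

$$\lesssim\frac{\eta^{-1}+\eta\,a_{k+1}}{a_{k+N}} .$$

This tends to zero by (5) and (11). Finally, pass to a subsequence along which the three subspaces have constant dimensions and convergent orthonormal bases. On the limiting subspaces, the border rank is at most $R$. ∎

*Proof of Theorem 2.* Suppose that $s(K_0)>\delta n$ on a set of positive measure. Apply Lemma 5 with $\kappa=\delta n$ and $b=1/J$, where $J=\lceil2/\delta\rceil$. For $0\le j\le J-1$ define

$$N_j=\#\{i:\ell_i>1-jb\},\qquad x_j=\Big(\frac\delta{49}\Big)^{J-1-j}\,\frac{\delta n}2 .$$

We have $N_0=0<x_0$. Since $\delta n\le\sum_i\ell_i\le N_{J-1}+bn$, we also have $N_{J-1}\ge x_{J-1}$.

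Let $j\ge1$ be the first index with $N_j\ge x_j$. Put $k=N_{j-1}$ and $N=N_j-k$. Then $k<\delta x_j/49$ and $N\ge x_j/2$. Condition (5) holds, because $\ell_{k+N}>1-jb\ge b$ and $\ell_{k+1}\le1-(j-1)b$.

Let $h=\lfloor x_j/6\rfloor$ and $p=\lfloor r/6\rfloor$. If $n$ is large in terms of $\delta$, then $h\ge x_j/7$ and $p\ge\delta n/7\ge h$. Hence $3h\le N$, $3p\le\rho$ and $nk\le hp$. Restricting to submatrices and applying Lemma 4 gives

$$18T+9\ge M(h,p,p)\ge M(h)\ge M(n)/\lceil n/h\rceil^3 .$$

The ratio $n/h$ is bounded in terms of $\delta$. This contradicts $T\le cM(n)$ when $c$ is small and $n$ is large. ∎

*Proof of Theorem 3.* Suppose that $s(K_0)>(n+N)/2$ on a set of positive measure, and apply Lemma 5 with $b=1/2$. If exactly $N'$ of the $\ell_i$ exceed $1/2$, then

$$\frac{n+N}2\le\sum_i\ell_i\le\frac{n+N'}2 .$$

So $\ell_N>1/2$, and (5) holds with $k=0$. The subspaces then have codimension zero, which gives $18T+9\ge M(N,\rho,\rho)$. ∎

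### 3.5 Deterministic versus Stochastic Bounds

The proof of Lemma 5 uses the validity of the bound at the matrix $G(u)$, which depends on the program. A stochastic bound need not be valid there. Combining the trace estimator of Hutchinson (1989) with auxiliary vectors shows that this distinction changes the answer.

**Proposition 4.** *Let $J\ge2$ be an integer, let $0<x\le n$, and draw $\xi\sim\mathcal N(0,I_n)$. There is a program depending on $\xi$, of cost $O(Jn^2)$, such that:*

1. *For each input with $\sigma<1$, its value is at most $\log p(y)$ with probability at least $1-e^{-x}$.*
2. *For each $K_0$ of rank $r$, its slope is at least $(1-1/J)(n-r)-6\sqrt{nx}$ with probability at least $1-e^{-x}$.*

*Proof.* Put $t=\log(1/\sigma^2)$, $\tau_j=e^{-jt/J}$ and

$$f(\lambda)=\frac tJ\sum_{j=1}^{J-1}\frac{\tau_j}{\lambda+\tau_j}\le\int_0^\infty\frac{ds}{1+\lambda e^s}=\log(1+1/\lambda).$$

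Summing over eigenvalues and using concavity gives

$$\log|K|\le n\log(1+\operatorname{tr}K/n)-\operatorname{tr}f(K).$$

Since $0\le f\le t$, Lemma 1 of Laurent and Massart (2000) gives $\operatorname{tr}f(K)\ge\xi^\top f(K)\xi-4t\sqrt{nx}$ with probability at least $1-e^{-x}$. On this event, for all vectors $v_1,\dots,v_{J-1}$,

$$\log|K|\le n\log\Big(1+\frac{\operatorname{tr}K}n\Big)+4t\sqrt{nx}-\frac tJ\sum_{j=1}^{J-1}\tau_j\big(2\xi^\top v_j-v_j^\top(K+\tau_jI)v_j\big).$$

The program substitutes this inequality into (1), together with (2) for $Q=\sigma^2I$. This proves the first claim.

At the optimal $v_j$, the last term is $-\xi^\top f(K)\xi$. For $K=K_0+2\sigma^2I$ we have $f(K)/t\to(1-1/J)\Pi$, where $\Pi$ projects onto the null space of $K_0$. The slope is therefore $(1-1/J)\|\Pi\xi\|^2-4\sqrt{nx}$. The same lemma gives $\|\Pi\xi\|^2\ge n-r-2\sqrt{nx}$ with probability at least $1-e^{-x}$. ∎

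Take $J=\lceil1/\delta\rceil$, $x=\delta^2n$ and $r=\lceil\delta n\rceil$. A bound that may fail with probability $e^{-\delta^2n}$ then attains slope $(1-O(\delta))n$ at cost $O(n^2/\delta)$. By Theorem 2, a bound that never fails needs cost $\Omega(M(n))$ to exceed slope $\delta n$.

## 4 Conclusion

The two terms of the LML respond differently to auxiliary parameters. The quadratic term can be certified exactly with one matrix-vector product. Certifying even a fixed fraction of the log-determinant costs as much as matrix multiplication, however the parameters are chosen. A bound that did this in $n^{2+o(1)}$ operations would prove $\omega=2$.

The results have three limitations. They compare bounds with matrix multiplication, so they give superquadratic costs only if matrix multiplication is superquadratic. They concern programs whose cost does not depend on the noise level or the accuracy, and Theorems 2 and 3 do not say how small $\sigma$ must be. They also concern bounds that see the model only through its kernel matrix. A cheap objective with uniformly small slack must therefore use further structure, such as low input dimension, or let its evaluation cost grow as the noise decreases, or accept a small probability of failure.

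## A Additional Result on Verifying Matrix Products

Freivalds (1979) verifies $C=AB$ in $O(n^2)$ operations using a random vector. Künnemann (2018) studied whether a certificate can replace the randomness for integer matrices. Lemma 3 answers the corresponding question for real matrices and algebraic verifiers. It does not address bit complexity.

**Corollary 1.** *Suppose a program of cost $T$ accepts real $n\times n$ matrices $(A,B,C)$ for some choice of auxiliary parameters if and only if $C=AB$. Then $18(T+n^2)\ge M(n)$.*

*Proof.* Treat $C$ as an auxiliary parameter, add an input matrix $X$, and return $\operatorname{tr}(CX)$ on acceptance. The new program has cost at most $T+n^2$ and value $\operatorname{tr}(ABX)$. The third derivative of this function restricts to $\langle n,n,n\rangle$, so Lemma 3 gives the claim. ∎
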